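\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\FB}{{\sf FB}}
\newcommand{\SRPT}{{\sf SRPT}}
\newcommand{\prend}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sojourn times in the light-tailed M/G/1 FB queue:\\ a proof by one exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mandjes and Nuyens showed that in a stable M/G/1 queue with the Foreground-Background (\FB) discipline, and service times with an exponential moment, the sojourn time has the same decay rate as the busy period. We give a short and elementary proof. Exchanging the first service time of a busy period with the largest one preserves the length of the period, and makes the first customer stay until its end. The proof uses no truncated queues and no formula for the decay rate. It also shows that the two tail probabilities at $x$ differ by at most a factor of order~$x$.
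\end{abstract}

\section{Introduction}

How likely a customer is to stay very long in a queue depends strongly on the order of service. This note concerns that question for the M/G/1 queue with the Foreground-Background (\FB) discipline. Call the service that a customer has received so far his {\em age}. Under \FB\ the server, working at unit speed, is divided equally among the youngest customers present.

The discipline is well suited to highly variable service times. If these have a decreasing failure rate, \FB\ minimises the queue length among disciplines that do not know the service times, see Righter and Shanthikumar \cite{RS}. At the other extreme, Kleinrock \cite{Kl} pointed out that with constant service times nobody leaves before the busy period is over. The survey \cite{Nu} describes these and related results.

Mandjes and Nuyens \cite{MN} proved that, on a logarithmic scale, the second kind of behaviour extends to all light-tailed service times. Write
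\[ dr(X)=-\lim_{x\to\infty}x^{-1}\log P(X>x) \]
for the {\em decay rate} of a random variable $X$, when the limit exists. Their theorem is (\ref{main}) below. The sharper estimate (\ref{sharp}) is a by-product of our proof.

\begin{theorem}\label{thm}
Consider an M/G/1 \FB\ queue with load $0<\rho<1$, whose service times have a finite exponential moment. Denote by $V$ the stationary sojourn time and by $L$ the busy-period length. Then both decay rates exist, and
\begin{equation}\label{main} dr(V)=dr(L). \end{equation}
Moreover, there is a constant $C$ such that
\begin{equation}\label{sharp}
\frac{1}{Cx}\leq\frac{P(V>x)}{P(L>x)}\leq Cx,\qquad x\geq1.
\end{equation}
\end{theorem}

The proof in \cite{MN} compares a customer of size $\tau$ with the busy period of a queue whose service times are truncated at $\tau$. It takes the decay rate of that busy period from the exact asymptotics of Cox and Smith \cite{CS}, and shows that this rate converges to $dr(L)$ as $\tau$ increases. The bound in the other direction needs an analysis of the residual busy period. Nuyens and Zwart \cite{NZ} gave a shorter truncation argument for the shortest-remaining-processing-time discipline (\SRPT). They also derived $dr(L)$ assuming only an exponential moment, from exact asymptotics for bounded service times and a compactness argument. Nuyens, Wierman and Zwart \cite{NWZ} extended (\ref{main}) to renewal arrivals. Scully and van Kreveld \cite{SK} placed it in a classification of age-based disciplines, under a further condition on the service-time transform.

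The proof given here needs no truncation, no residual busy period and no expression for the rate. If $N$ is the number of customers in a busy period, we show directly that
\[ E[N^{-1};L>x]\;\leq\; EN\cdot P(V>x)\;\leq\; E[N;L>x], \]
where $E[X;G]$ stands for $E[X1_G]$. The upper bound says that nobody outlasts his busy period. The lower bound comes from exchanging two service times. Jensen's inequality then shows that the weights $N^{-1}$ and $N$ do not affect the decay rate. The existence of $dr(L)$ is proved as well, so that only two textbook facts about queues are quoted: the cycle formula for regenerative sequences and the branching decomposition of the busy period.

Some of the ingredients have been used before. Lemma \ref{last} generalises Kleinrock's remark, and is implicit in the description of conditional sojourn times in \cite{MN}. Bansal, Kamphorst and Zwart \cite{BKZ} combine the cycle formula with moment bounds on $N$ to study mean sojourn times in heavy traffic. Permuting increments is a classical device for random walks, but we have not seen it applied to the present problem.

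Section \ref{prelim} collects the facts about busy periods and contains the upper bound. Section \ref{proof} gives the lower bound and completes the proof. Two further consequences are drawn in Section \ref{disc}.

\section{Preliminaries}\label{prelim}

Let $B$ be a generic service time, and $T$ a generic interarrival time, exponentially distributed with rate $\lambda$. In this section and the next we work under the hypotheses of Theorem \ref{thm}.

\begin{assumption}\label{ass}
The load $\rho=\lambda EB$ lies in $(0,1)$, and $Ee^{\gamma B}<\infty$ for some $\gamma>0$.
\end{assumption}

Let customer 1 arrive at an empty system at time 0. Customer $i$ has service time $B_i$ and sojourn time $V_i$. Put $S_n=B_1+\dots+B_n$, and let $A_n$ be the arrival time of customer $n+1$. The number of customers in the first busy period and its length are
\[ N=\min\{n\geq1: S_n\leq A_n\},\qquad L=S_N. \]
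They are the same for all work-conserving disciplines.

\begin{lemma}\label{count}
There is a $\delta>0$ with $Ee^{\delta N}<\infty$.
\end{lemma}
{\bf Proof} The function $\varphi(\theta)=Ee^{\theta(B-T)}$ is finite near 0, with $\varphi(0)=1$ and $\varphi'(0)=EB-1/\lambda<0$. Pick $\theta>0$ with $\varphi(\theta)<1$. By Markov's inequality, $P(N>n)\leq P(S_n>A_n)\leq\varphi(\theta)^n$. \prend

Next we use the branching decomposition of the busy period, see Tak\'acs \cite{Ta}. If $M$ customers arrive in $(0,B_1)$, then $L$ is distributed as $B_1+L_1+\dots+L_M$, where $L_1,L_2,\dots$ are independent copies of $L$, independent of $(B_1,M)$.

\begin{lemma}\label{rate}
We have $P(L>x)>0$ for all $x$, and $dr(L)$ exists and is finite.
\end{lemma}
{\bf Proof} With $p=P(M\geq2)>0$, the decomposition gives
\[ P(L>x+y)\geq p\,P(L>x)P(L>y),\qquad x,y\geq0. \]
Since $L\geq B_1$, we have $P(L>y)>0$ for some $y>0$, and hence for all $y$. So $f(x)=-\log(p\,P(L>x))$ is finite, non-negative, non-decreasing and subadditive. As in Fekete's lemma, $f(x)\leq\lceil x/y\rceil f(y)$ yields $\limsup_{x\to\infty}f(x)/x\leq f(y)/y$ for every $y>0$. Thus $f(x)/x$ has a finite limit. \prend

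The queue regenerates whenever a customer finds it empty, and $EN<\infty$. We may therefore use the cycle formula, see Asmussen \cite[Section VI.1]{As}. If $Y_i$ is a characteristic of customer $i$ that is determined by the arrivals and service times in his own busy period, then its stationary version $Y$ satisfies
\begin{equation}\label{cycle}
EN\cdot P(Y>x)=E\,\#\{i\leq N: Y_i>x\}.
\end{equation}
Take for $Y_i$ the length of the busy period in which customer $i$ is served. This is at least his sojourn time, so for every work-conserving discipline
\begin{equation}\label{upper}
EN\cdot P(V>x)\leq E[N;L>x].
\end{equation}

\section{Proof of the theorem}\label{proof}

The definition of \FB\ enters through the following observation.

\begin{lemma}\label{last}
Under \FB, if $B_1=\max\{B_1,\dots,B_N\}>0$, then $V_1=L$.
\end{lemma}
{\bf Proof} Suppose that $V_1<L$. Then some customer $j\leq N$ who arrived before time $V_1$ is still unfinished at that time. His age is then less than $B_j\leq B_1$, whereas customer 1 has age $B_1$. Ages are continuous in time, so customer $j$ was present and strictly younger than customer 1 throughout some interval ending at $V_1$. Customer 1 received no service in that interval, and so cannot have finished at $V_1$. \prend

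We now move the largest service time to the front.

\begin{proposition}\label{swap}
Under \FB, for all $x\geq0$,
\begin{equation}\label{lower}
EN\cdot P(V>x)\geq E[N^{-1};L>x].
\end{equation}
\end{proposition}
{\bf Proof} For $1\leq j\leq n$ consider the events
\begin{align*}
G_n&=\{N=n,\ L>x\}=\{S_k>A_k\mbox{ for all }1\leq k<n,\ \ x<S_n\leq A_n\},\\
G_{n,j}&=G_n\cap\big\{B_j=\max\{B_1,\dots,B_n\}\big\}.
\end{align*}
Exchange $B_1$ and $B_j$, leaving the arrival times as they are. On $G_{n,j}$ this decreases none of the sums $S_k$ and does not change $S_n$, so it maps $G_{n,j}$ into $G_{n,1}$. The exchange preserves probabilities, because the service times are i.i.d.\ and independent of the arrivals. Hence $P(G_{n,j})\leq P(G_{n,1})$. Since $G_{n,1},\dots,G_{n,n}$ cover $G_n$, we obtain $P(G_n)\leq nP(G_{n,1})$.

The events $G_{n,1}$, $n\geq1$, are disjoint, and on each of them $V_1=L>x$ by Lemma \ref{last}. Therefore
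\[ E[N^{-1};L>x]=\sum_{n\geq1}\frac{P(G_n)}{n}\leq\sum_{n\geq1}P(G_{n,1})\leq P(V_1>x). \]
By (\ref{cycle}) with $Y_i=V_i$, the last probability is at most $EN\cdot P(V>x)$. \prend

\noindent{\bf Proof of Theorem \ref{thm}} Put $m(x)=E[N\mid L>x]$. By Jensen's inequality $E[N^{-1}\mid L>x]\geq1/m(x)$, so dividing (\ref{upper}) and (\ref{lower}) by $P(L>x)$ gives
\begin{equation}\label{sandwich}
\frac{1}{m(x)}\leq EN\cdot\frac{P(V>x)}{P(L>x)}\leq m(x).
\end{equation}
With $\delta$ from Lemma \ref{count}, Jensen's inequality also gives
\[ e^{\delta m(x)}\leq E[e^{\delta N}\mid L>x]\leq\frac{Ee^{\delta N}}{P(L>x)}. \]
Taking logarithms and using Lemma \ref{rate}, we find that $m(x)/x$ is bounded on $[1,\infty)$. Now (\ref{sandwich}) yields (\ref{sharp}). In particular $\log P(V>x)=\log P(L>x)+O(\log x)$, so $dr(V)$ exists and equals $dr(L)$. \prend

\section{Discussion}\label{disc}

The proof does not need the value of the common decay rate. It is known to be $\sup_{\theta\geq0}\{\theta-\lambda(Ee^{\theta B}-1)\}$, see \cite{MN} and \cite[Proposition 2.2]{NZ}.

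Mandjes and Nuyens concluded from (\ref{main}) that no work-conserving discipline has a smaller decay rate than \FB. Our inequalities make this quantitative.

\begin{corollary}
Under Assumption \ref{ass} there is a constant $C'$ such that the stationary sojourn time $V'$ under any work-conserving discipline satisfies
\[ P(V'>x)\leq C'x^2\,P(V>x),\qquad x\geq1, \]
where $V$ is the stationary sojourn time under \FB.
\end{corollary}
{\bf Proof} By (\ref{upper}) and (\ref{sandwich}), $P(V'>x)\leq m(x)P(L>x)/EN\leq m(x)^2P(V>x)$, and $m(x)/x$ is bounded on $[1,\infty)$. \prend

The derivation of (\ref{sandwich}) uses neither Poisson arrivals nor an exponential moment. It needs only regeneration with $EN<\infty$, and $P(L>x)>0$. The same argument therefore covers renewal arrivals, as well as Weibull and lognormal service times, for which both decay rates may vanish.

\begin{corollary}\label{gi}
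Consider a GI/GI/1 \FB\ queue with $EB<ET<\infty$ and $P(B>T)>0$, in which all moments of $B$ are finite. Then
\[ \lim_{x\to\infty}\frac{\log P(V>x)}{\log P(L>x)}=1. \]
\end{corollary}
{\bf Proof} Choose $\varepsilon>0$ with $P(B>T+\varepsilon)>0$. Then $P(L>n\varepsilon)>0$ for every $n$. If a random walk has increments $X$ with $0<EX<\infty$ and $E(X^-)^r<\infty$, where $r\geq1$, then its first entrance time to $(0,\infty)$ has a finite $r$th moment, see Gut \cite[Section 3.3]{Gu}. Applied to $A_n-S_n$, this gives $EN^r<\infty$ for all $r\geq1$. Thus (\ref{sandwich}) holds, and Jensen's inequality gives $m(x)^r\leq EN^r/P(L>x)$. Since $r$ is arbitrary and $P(L>x)\to0$, we have $\log m(x)=o(|\log P(L>x)|)$. The claim follows from (\ref{sandwich}). \prend

If $B$ has an exponential moment in Corollary \ref{gi}, then $dr(L)$ exists by \cite[Proposition 2.2]{NZ}, and we recover the GI/GI/1 version of (\ref{main}) due to Nuyens, Wierman and Zwart \cite{NWZ}.

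Finally, the lower bound applies to any work-conserving discipline that starts afresh in each busy period and satisfies Lemma \ref{last}. The lemma fails for \SRPT, under which a largest customer gains priority as he nears completion. This agrees with the finding in \cite{NZ} that the decay rate under \SRPT\ can exceed $dr(L)$ when the service-time distribution has an atom at its right endpoint.

\end{document}
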